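\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Orders of growth of the depth of decision trees with proper hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an infinite binary information system, consider the worst-case minimum
depth of a decision tree that finds the values of $n$ attributes by asking
about attributes and proper hypotheses (membership and proper equivalence
queries). Moshkov proved that this function is bounded, or is roughly
logarithmic, or is at least $n-1$ for infinitely many $n$. We find all its
possible orders of growth, with bounds valid for every $n$. For finite
independence dimension, they are governed by the set $S$ of sizes of minimal
inconsistent equation systems. Up to a constant factor, the function behaves
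as follows. It equals $n$ at the points of $S$. Between these points, it is
constant if the Littlestone dimension is finite; otherwise, it is
nondecreasing, it is at least $\log n$, and its ratio to $\log n$ is
nonincreasing. Every function with these properties occurs, already for
independence dimension one. For trees that use only proper hypotheses, the
corresponding function is at most quadratically larger, and we show that the
exponent two is attained.
\end{abstract}

\section{Introduction}\label{S1}

Test theory, which goes back to Chegis and Yablonskii \cite{Chegis58}, and
Angluin's exact learning \cite{Angluin88} share a basic question: how many
queries are needed to identify an unknown object? Ideas have passed between
the two fields in both directions. Heged\"{u}s \cite{Hegedus95} carried the
bounds of \cite{Moshkov83} over to learning with membership and equivalence
queries (see also \cite{Hellerstein96}). Moshkov \cite{MDepth,M} studied
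equivalence queries within test theory, where they are called hypotheses.

The setting is an infinite set of elements with an infinite set of binary
attributes. Given $n$ attributes, a decision tree has to find their values
on an unknown element. It may ask for the value of one attribute, or it may
propose all $n$ values and receive a confirmation or a counterexample. Such
a hypothesis is proper if the proposed values are attained on some element.
Let $h^{(5)}(n)$ be the worst-case minimum depth of trees that use
attributes and proper hypotheses, and let $h^{(4)}(n)$ be the same quantity
for trees that use proper hypotheses only.

The main theorem of \cite{M} says that each of these functions is bounded,
or is roughly logarithmic, or is at least $n-1$ for infinitely many $n$. The
last alternative does not determine an order of growth. Results of exact
learning give more information. Let $k(n)$ be the largest size, not
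exceeding $n$, of a minimal inconsistent system of equations. In the main
case, where the independence dimension is finite and the Littlestone
dimension is infinite, the methods of
\cite{Auer99,Hegedus95,Hellerstein96,Moshkov83} yield
\begin{equation}\label{E1}
h^{(5)}(n)=\Omega(k(n)+\log n),\qquad
h^{(5)}(n)=O\Bigl(\frac{k(n)\log n}{\log k(n)}\Bigr).
\end{equation}
They do not tell which functions between these bounds are possible.

We give the complete list of orders of growth of $h^{(5)}$. The main step is
the inequality
\begin{equation}\label{E2}
\frac{h^{(5)}(N)}{\log N}\leq C\,\frac{h^{(5)}(n)}{\log n}
\qquad\text{for }k(N)\leq n\leq N,
\end{equation}
where $C$ depends only on the independence dimension. The classical upper
bound in (\ref{E1}) is its special case $n=k(N)$. We then show by a
construction that monotonicity, (\ref{E1}), and (\ref{E2}) are the only
restrictions. As a consequence, we obtain a criterion of linear growth, and
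two of the seven complexity classes of \cite{M} split into continuum many
orders of growth. We also show that the bound
$h^{(4)}(n)=O(h^{(5)}(n)^{2})$ always holds and cannot be improved.

Section \ref{S2} fixes the terminology, and Section \ref{S3} recalls earlier
work. Our results are stated in Section \ref{S4} and proved in Sections
\ref{S5}--\ref{S7}. Section \ref{S8} concludes the paper.

\section{Basic Notions}\label{S2}

We work in the model of \cite{M}. A \emph{binary information system} is a
pair $U=(A,F)$, where $A$ is a nonempty set of \emph{elements} and $F$ is a
set of \emph{attributes} $f:A\to\{0,1\}$. It is \emph{infinite} if both sets
are infinite. A \emph{problem} is a tuple $z=(f_{1},\ldots,f_{n})$ of
attributes. We take them to be distinct, since repetitions do not affect the
depths defined below. Put $\dim z=n$, $F(z)=\{f_{1},\ldots,f_{n}\}$,
$z(a)=(f_{1}(a),\ldots,f_{n}(a))$, and $\Delta_{U}(z)=\{z(a):a\in A\}$. The
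task is to find $z(a^{*})$ for an unknown \emph{target} $a^{*}\in A$.

An \emph{equation system} is a finite set of equations $f(x)=\delta$ with
$f\in F$ and $\delta\in\{0,1\}$. It is \emph{consistent} if it has a
solution in $A$. A \emph{hypothesis} over $z$ consists of one equation for
each $f\in F(z)$, and it is \emph{proper} if it is consistent. Thus the
proper hypotheses are the systems
\[
H_{z}(a)=\{f(x)=f(a):f\in F(z)\},\qquad a\in A.
\]

A \emph{query} is an attribute from $F(z)$ or a hypothesis over $z$. The
answer to an attribute is its value on the target. The answer to a
hypothesis $H$ is a confirmation if the target satisfies $H$. Otherwise, it
is an arbitrary \emph{counterexample}, that is, an equation
$f(x)=f(a^{*})$ with $f\in F(z)$ that does not belong to $H$. To \emph{ask
the element} $a$ means to make the query $H_{z}(a)$.

A \emph{decision tree} over $z$ is a finite rooted tree whose internal nodes
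carry queries and have one outgoing edge per possible answer, and whose
terminal nodes carry tuples. It \emph{solves} $z$ if, whenever an element
$a$ satisfies all answers on a path from the root to a terminal node, this
node carries $z(a)$. Its \emph{depth} is the largest number of queries on
such a path. We describe trees as strategies. The possible answers depend
only on $z(a^{*})$. We may therefore fix a \emph{set of representatives},
with one element for each tuple in $\Delta_{U}(z)$, and assume that it
contains the target.

For $i=1,\ldots,5$, let $h_{U}^{(i)}(z)$ be the least depth of a tree that
solves $z$ using, respectively, (1) attributes, (2) hypotheses, (3)
attributes and hypotheses, (4) proper hypotheses, (5) attributes and proper
hypotheses. The functions of Shannon type are
\[
h_{U}^{(i)}(n)=\max\{h_{U}^{(i)}(z):\dim z\leq n\}.
\]
They are nondecreasing, and
$h_{U}^{(3)}(n)\leq h_{U}^{(5)}(n)\leq h_{U}^{(4)}(n)\leq n$ by
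\cite[Lemma 3]{M}. Throughout, $n\geq2$ and $\log=\log_{2}$. The symbols
$O$, $\Omega$, and $\Theta$ refer to inequalities that hold for all
$n\geq2$, with positive constants that may depend on $U$.

A \emph{circuit} is an inconsistent equation system all of whose proper
subsystems are consistent. A \emph{spectrum} is a set
$S\subseteq\{2,3,\ldots\}$ that contains $2$. For a spectrum $S$, put
\[
k_{S}(n)=\max\{s\in S:s\leq n\}.
\]
The spectrum $S(U)$ of $U$ consists of $2$ and of all $s\geq3$ for which $U$
has a circuit with $s$ equations. We write $k_{U}$ for $k_{S(U)}$. A circuit
with at least three equations cannot contain both $f(x)=0$ and $f(x)=1$, so
its attributes are distinct. Hence, if $\dim z\leq n$, every circuit with
attributes from $F(z)$ has at most $k_{U}(n)$ equations.

\section{Previous Results}\label{S3}

The \emph{independence dimension} $I(U)$ is the supremum of the numbers $m$
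such that some $m$ attributes take all $2^{m}$ tuples of values. In learning
theory, it is the VC dimension. The \emph{Littlestone dimension} $L(U)$
\cite{Littlestone88} is the supremum of the depths of complete binary trees
of attribute queries in which the answers on every path are consistent.

Let $\mathcal{D}$, $\mathcal{C}$, and $\mathcal{I}$ be the classes of
infinite binary information systems with finite $I(U)$, finite $L(U)$, and
finite $S(U)$, respectively. Then $\mathcal{C}\subseteq\mathcal{D}$. These
are the classes used in \cite{M}. Indeed, the inductive definition of an
$m$-information system given there is the usual recursion for $L(U)=m$, and
a system is $r$-i-reduced exactly when all its circuits have at most $r$
equations. The largest size of a circuit is known in learning theory as the
strong consistency dimension or the dual Helly number
\cite{Balcazar02,Chase20,Hanneke21}.

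\begin{theorem}[{\cite{MDepth}; see also \cite[Theorem 2]{M}}]\label{T1}
For an infinite binary information system $U$, the function $h_{U}^{(2)}(n)$
is bounded if $U\in\mathcal{C}$, is $\Theta(\log n)$ if
$U\in\mathcal{D}\setminus\mathcal{C}$, and equals $n$ if
$U\notin\mathcal{D}$.
\end{theorem}

The next theorem is the one that we improve. It is restated in the language
of concept classes in \cite{MFamilies}.

\begin{theorem}[{\cite[Theorem 4]{M}}]\label{T2}
Every infinite binary information system $U$ falls under one of four cases.

(a) For $U\in\mathcal{C}\cap\mathcal{I}$, both $h_{U}^{(4)}$ and
$h_{U}^{(5)}$ are bounded.

(b) For $U\in(\mathcal{D}\setminus\mathcal{C})\cap\mathcal{I}$, the function
$h_{U}^{(4)}(n)$ is $\Theta(\log n)$, while $h_{U}^{(5)}(n)$ lies between
$\log n/\log\log n$ and $\log n$ for large $n$, up to constant factors.

(c) For $U\in\mathcal{D}\setminus\mathcal{I}$, both functions are at least
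$n-1$ for infinitely many $n$.

(d) For $U\notin\mathcal{D}$, both functions equal $n$.
\end{theorem}

We also quote two bounds on the number of proper equivalence queries,
applied to the finite concept class $\Delta_{U}(z)$. The second improves an
exponential bound of Chase and Freitag \cite{Chase20}.

\begin{theorem}\label{T3}
Let $k\geq2$, and suppose that every circuit with attributes from $F(z)$ has
at most $k$ equations.

(a) {\rm\cite{Balcazar02}}
$h_{U}^{(4)}(z)\leq\lceil k\ln|\Delta_{U}(z)|\rceil$.

(b) {\rm\cite{Hanneke21}} $h_{U}^{(4)}(z)\leq C_{0}L(U)\,k\log k$, where
$C_{0}$ is an absolute constant.
\end{theorem}

Auer and Long \cite{Auer99} proved that membership queries help a learner
with arbitrary hypotheses by at most a constant factor. This already removes
the factor $\log\log n$ from Theorem \ref{T2}(b); see Lemma \ref{L2} below.

Finally, we need two counting facts. Suppose that $I(U)\leq d$, and put
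$d^{*}=2^{d+1}$. The Sauer--Shelah lemma \cite{Sauer72,Shelah72} gives
\begin{equation}\label{E3}
|\Delta_{U}(z)|\leq(\dim z+1)^{d}.
\end{equation}
Together with Assouad's bound on the dual dimension \cite{Assouad83}, it
also shows that the attributes have at most $(m+1)^{d^{*}}$ different
restrictions to any $m$ elements.

\section{Main Results}\label{S4}

Let $S$ be a spectrum. A function $\varphi:\{2,3,\ldots\}\to\mathbb{R}$ is
called an \emph{$S$-profile} if
\begin{itemize}
\item[(P1)] $\varphi(s)=s$ for every $s\in S$;
\item[(P2)] $\varphi(n)\geq\log n$ for every $n$;
\item[(P3)] $\varphi(n)\leq\varphi(n+1)\leq\varphi(n)\dfrac{\log(n+1)}{\log n}$
whenever $n+1\notin S$.
\end{itemize}
Condition (P3) says that, on each interval where $k_{S}$ is constant,
$\varphi(n)$ does not decrease and $\varphi(n)/\log n$ does not increase.
Therefore, with $k=k_{S}(n)$,
\begin{equation}\label{E4}
\max\{k,\log n\}\leq\varphi(n)\leq\frac{k\log n}{\log k}
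\leq k\log\frac{2n}{k}\leq2n.
\end{equation}
For example, $\max\{\log n,\;k(\log n/\log k)^{\alpha}\}$ is an $S$-profile
for each $\alpha\in[0,1]$. The values $\alpha=0$ and $\alpha=1$ give the
smallest and the largest $S$-profile.

\begin{theorem}\label{T4}
Suppose that $U$ is an infinite binary information system with spectrum $S$.

(a) If $U\in\mathcal{C}$, then $h_{U}^{(5)}(n)=\Theta(k_{S}(n))$.

(b) If $U\in\mathcal{D}\setminus\mathcal{C}$, then
$h_{U}^{(5)}(n)=\Theta(\varphi(n))$ for some $S$-profile $\varphi$.
\end{theorem}

Part (a) follows from known arguments. Part (b) rests on the new inequality
(\ref{E2}). The next theorem shows that there are no further restrictions.

\begin{theorem}\label{T5}
Fix an arbitrary spectrum $S$.

(a) There is $U\in\mathcal{C}$ with $S(U)=S$ and $I(U)=1$ for which
$h_{U}^{(4)}(n)$ and $h_{U}^{(5)}(n)$ are both $\Theta(k_{S}(n))$.

(b) For every $S$-profile $\varphi$, there is
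$U\in\mathcal{D}\setminus\mathcal{C}$ with $S(U)=S$ and $I(U)=1$ for which
$h_{U}^{(4)}(n)$ and $h_{U}^{(5)}(n)$ are both $\Theta(\varphi(n))$.
\end{theorem}

Together with Theorem \ref{T2}(d), these theorems list all orders of growth
of $h_{U}^{(5)}$. Table \ref{tab1} compares this list with Theorem \ref{T2}.
Its second column names the corresponding complexity classes of \cite{M},
and ``i.o.'' means ``for infinitely many $n$''. By (\ref{E4}), every
$S$-profile with finite $S$ is $\Theta(\log n)$.

\begin{table}[h]
\caption{Behavior of the function $h_{U}^{(5)}(n)$}\label{tab1}
\centering\small
\begin{tabular}{|ll|l|l|}
\hline
Systems & Classes & Theorem \ref{T2} & All orders of growth\\ \hline
$\mathcal{C}\cap\mathcal{I}$ & $\mathcal{V}_{6}$ & $O(1)$ & $1$\\
$\mathcal{C}\setminus\mathcal{I}$ & $\mathcal{V}_{5}$ & $\geq n-1$ i.o. &
$k_{S}(n)$, $S$ infinite\\
$(\mathcal{D}\setminus\mathcal{C})\cap\mathcal{I}$ &
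$\mathcal{V}_{4},\mathcal{V}_{7}$ &
$\frac{\log n}{\log\log n}$ to $\log n$ & $\log n$\\
$\mathcal{D}\setminus(\mathcal{C}\cup\mathcal{I})$ & $\mathcal{V}_{3}$ &
$\geq n-1$ i.o. & $S$-profiles, $S$ infinite\\
outside $\mathcal{D}$ & $\mathcal{V}_{1},\mathcal{V}_{2}$ & $n$ & $n$\\
\hline
\end{tabular}
\end{table}

We turn to trees that use only proper hypotheses.

\begin{theorem}\label{T6}
(a) If $U\in\mathcal{C}$, then $h_{U}^{(4)}(n)$ is $\Omega(k_{U}(n))$ and
$O(k_{U}(n)\log k_{U}(n))$. If $U\in\mathcal{D}\setminus\mathcal{C}$, then
it is $\Omega(k_{U}(n)+\log n)$ and $O(k_{U}(n)\log n)$.

(b) For every spectrum $S$ and every $S$-profile $\varphi$, there is
$U\in\mathcal{D}\setminus\mathcal{C}$ with $I(U)\leq2$ and
$k_{S}\leq k_{U}\leq2k_{S}$ such that
\[
h_{U}^{(5)}(n)=\Theta(\varphi(n)),\qquad
h_{U}^{(4)}(n)=\Omega\Bigl(k_{S}(n)\log\frac{2n}{k_{S}(n)}\Bigr).
\]
\end{theorem}

Part (a) collects consequences of known bounds. Its lower bounds are
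attained by Theorem \ref{T5}. Part (b) shows that its upper bound for
$\mathcal{D}\setminus\mathcal{C}$ is attained at all $n\geq k_{S}(n)^{2}$,
whichever profile $h_{U}^{(5)}$ follows.

\begin{corollary}\label{C1}
(a) For $U\in\mathcal{D}$, we have $h_{U}^{(5)}(n)=\Theta(n)$ if and only if
$S(U)$ is infinite and the ratios of its consecutive members are bounded.

(b) In each of the classes $\mathcal{C}\setminus\mathcal{I}$ and
$\mathcal{D}\setminus(\mathcal{C}\cup\mathcal{I})$, the function
$h_{U}^{(5)}$ has continuum many different orders of growth.

(c) Every infinite binary information system satisfies
$h_{U}^{(4)}(n)=O(h_{U}^{(5)}(n)^{2})$. There is a system for which, on an
infinite set of values of $n$, the function $h_{U}^{(5)}(n)$ has order
$\log n$ and $h_{U}^{(4)}(n)$ has order $\log^{2}n$.
\end{corollary}

\section{Proof of Theorem \ref{T4}}\label{S5}

Throughout this section, $U=(A,F)$ is an infinite binary information system
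and $h=h_{U}^{(5)}$. Since $F$ is infinite, it contains a nonconstant
attribute. Thus $h(n)\geq1$ and $I(U)\geq1$.

The first three lemmas adapt known arguments to our notation. Those behind
Lemma \ref{L1} come from \cite{Hegedus95,Hellerstein96,Moshkov83}; see also
\cite{Chase20,M}.

\begin{lemma}\label{L1}
Let $k=k_{U}(n)$. Then $k/2\leq h(n)\leq k\,h_{U}^{(2)}(n)$. Moreover, every
problem $z$ with $\dim z\leq n$ satisfies
\[
h(z)\leq1+\frac{2k\log|\Delta_{U}(z)|}{\log k}.
\]
\end{lemma}

\begin{proof}
The lower bound is clear for $k=2$. For $k\geq3$, take a circuit $P$ with
$k$ equations and the problem formed by its attributes. Since $P$ is not a
proper hypothesis, every query can be answered by an equation of $P$. For
each equation of $P$, some element violates it and satisfies the others.
After $k-2$ answers, two such elements with different tuples remain. Hence
$h(n)\geq k-1\geq k/2$.

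Let $\dim z\leq n$. Any hypothesis $H$ over $z$ can be \emph{tested} with at
most $k$ permitted queries. If $H$ is proper, we ask it. Otherwise, we ask
the attributes of a circuit contained in $H$, and one of the answers is a
counterexample to $H$. This proves $h(n)\leq k\,h_{U}^{(2)}(n)$.

For the last bound, let $B$ consist of the representatives that satisfy the
answers received so far, and put $\theta=(\ln k)/k\leq1/\sqrt{k}$. We repeat
the following step while $|B|>1$. If some attribute of $z$ takes each value
on at least $\theta|B|$ elements of $B$, we ask it, and $\ln|B|$ decreases
by at least $\theta$. Otherwise, we test the hypothesis that gives each
attribute its majority value on $B$. A confirmation costs one query and ends
the work. A counterexample costs at most $k$ queries and leaves fewer than
$\theta|B|$ elements, so $\ln|B|$ decreases by at least $(\ln k)/2$. Apart
from a final confirmation, every step thus decreases $\ln|B|$ by at least
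$(\ln k)/(2k)$ per query.
\end{proof}

\begin{lemma}[Auer and Long \cite{Auer99}]\label{L2}
Every problem $z$ satisfies $h_{U}^{(2)}(z)\leq3h_{U}^{(3)}(z)+1$. In
particular, $h(n)=\Omega(\log n)$ if $U\notin\mathcal{C}$.
\end{lemma}

\begin{proof}
Take a tree of depth $q$ that solves $z$, and put a token of weight $1$ on
its root. Whenever a token stands on an attribute node, replace it with two
tokens of half the weight on the children. Each token then proposes a tuple,
given by a hypothesis or by a terminal label. Ask the hypothesis obtained by
weighted majority in each coordinate.

A counterexample contradicts tokens that hold at least half of the total
weight. Delete those of them that stand on terminal nodes. Halve the weights
of the other contradicted tokens, move them along the edges labeled with the
counterexample, and repeat. Each counterexample multiplies the total weight
by at most $3/4$. One token always follows answers that are true for the
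target. It is never deleted, and its weight is at least $2^{-q}$. Hence
there are at most $q/\log(4/3)\leq3q$ counterexamples.

It follows that $h_{U}^{(2)}(n)\leq4h(n)$, and Theorem \ref{T1} gives the
second statement.
\end{proof}

\begin{lemma}[cf.\ Dudley \cite{Dudley78}]\label{L3}
Let $I(U)\leq d$, let $B\subseteq A$ be finite and nonempty, and let
$t\geq2$. If any two attributes of a finite set $G\subseteq F$ differ on
more than $|B|/t$ elements of $B$, then $|G|\leq(6d^{*}t)^{2d^{*}}$.
\end{lemma}

\begin{proof}
We may assume that $g=|G|\geq3$. Draw $m=\lceil2t\ln g\rceil$ elements of
$B$ uniformly and independently. Two fixed attributes of $G$ agree on all of
them with probability at most $e^{-m/t}\leq g^{-2}$, so some sample
separates all pairs. Since $\ln g\leq2d^{*}g^{1/(2d^{*})}$, we get
\[
g\leq(m+1)^{d^{*}}\leq(3t\ln g)^{d^{*}}\leq(6d^{*}t)^{d^{*}}\sqrt{g}.
\qedhere
\]
\end{proof}

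The next lemma is the central one. It uses an optimal tree for a small
problem to make progress in a large problem. The small problem has to
approximate the attributes of the large one, but this alone is not enough:
a hypothesis that is proper for the approximating attributes may become
improper when it is copied to all attributes. We therefore also include in
the small problem a circuit witnessing each such failure.

\begin{lemma}\label{L4}
For every $d\geq1$, there is $c\geq1$ with the following property. Let
$I(U)\leq d$, $\dim z\leq N$, $k=k_{U}(N)$, $t\geq2$, and $n\geq kt^{c}$.
Suppose that the target is known to lie in a finite set $B\subseteq A$. Then
with at most $2h(n)+2$ queries, each of which is an attribute of $z$ or a
proper hypothesis over $z$, one can either solve $z$ or find a subset of $B$
that contains the target and has at most $|B|/t$ elements.
\end{lemma}

\begin{proof}
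Call two attributes \emph{close} if they differ on at most $|B|/t$ elements
of $B$. Let $G$ be a maximal subset of $F(z)$ in which no two distinct
attributes are close. For each $f\in F(z)$, choose $\tilde{f}\in G$ close to
$f$. By Lemma \ref{L3}, and since $t\geq2$, there is $c\geq1$ depending only
on $d$ such that $(|G|+1)^{d}\leq t^{c}/2$.

Say that we \emph{succeed} if we solve $z$ or find $f\in F(z)$ with
$f(a^{*})\neq\tilde{f}(a^{*})$. In the second case, the target lies in the
subset of $B$ on which $f$ and $\tilde{f}$ differ, and this subset has at
most $|B|/t$ elements. So it is enough to succeed within $2h(n)+2$ queries.

\emph{The small problem.} For $a\in A$, consider the hypothesis
\[
\tilde{H}(a)=\{f(x)=\tilde{f}(a):f\in F(z)\}
\]
over $z$. It depends only on the values that the attributes of $G$ take on
$a$. By (\ref{E3}), there are at most $(|G|+1)^{d}$ such hypotheses. In each
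of them that is not proper, fix a circuit. This circuit has at most $k$
equations. Let $z'$ be the problem formed by $G$ and by the attributes of
all the fixed circuits. Then $F(z')\subseteq F(z)$ and
\[
\dim z'\leq|G|+k(|G|+1)^{d}\leq kt^{c}\leq n.
\]

\emph{Claim.} For every $a\in A$, two permitted queries over $z$ suffice
either to succeed or to find a counterexample to $H_{z'}(a)$.

Suppose first that $f(a)\neq\tilde{f}(a)$ for some $f\in F(z')$. Ask the
attributes $f$ and $\tilde{f}$. If their values on the target differ, we
succeed. If they coincide, one of these two attributes takes different
values on $a$ and $a^{*}$. Both belong to $F(z')$, so we have a
counterexample to $H_{z'}(a)$.

Suppose now that $f(a)=\tilde{f}(a)$ for all $f\in F(z')$. Then $a$
satisfies every equation of $\tilde{H}(a)$ whose attribute is in $F(z')$. If
$\tilde{H}(a)$ were not proper, $a$ would satisfy the circuit fixed in it,
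which is impossible. So $\tilde{H}(a)$ is proper, and we ask it. A
confirmation solves $z$. Otherwise, we obtain $f\in F(z)$ with
$f(a^{*})\neq\tilde{f}(a)$, and we ask the attribute $\tilde{f}$. If
$\tilde{f}(a^{*})\neq f(a^{*})$, we succeed. If not, then
$\tilde{f}(a^{*})\neq\tilde{f}(a)$, which is a counterexample to
$H_{z'}(a)$. The claim is proved.

\emph{The simulation.} Run a tree of depth at most $h(n)$ that solves $z'$
with attributes and proper hypotheses. Ask its attributes directly, and use
the claim to answer its hypotheses. Stop on success. Every answer passed to
the tree is true for the target. Hence, if we reach a terminal node, its
label is $z'(a^{*})$. In that case, choose $a\in A$ with this tuple and
apply the claim once more. The hypothesis $H_{z'}(a)$ has no counterexample,
so we succeed. In total, we make at most $2h(n)+2$ queries.
\end{proof}

We can now prove (\ref{E2}).

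\begin{lemma}\label{L5}
Let $U\in\mathcal{D}$ and $d=I(U)$, let $c$ be given by Lemma \ref{L4}, and
put $C=20cd$. If $k_{U}(N)\leq n\leq N$, then
$h(N)/\log N\leq C\,h(n)/\log n$.
\end{lemma}

\begin{proof}
Put $k=k_{U}(N)$. Then also $k=k_{U}(n)$, so $k\leq2h(n)$ by Lemma \ref{L1}.
Let $\dim z\leq N$. By (\ref{E3}), $\log|\Delta_{U}(z)|\leq2d\log N$.

If $n\leq k^{2c}$, Lemma \ref{L1} gives
\[
h(z)\leq1+\frac{4dk\log N}{\log k}\leq\frac{5dk\log N}{\log k}
\leq20cd\,h(n)\frac{\log N}{\log n}.
\]

If $n>k^{2c}$, put $t=n^{1/(2c)}$. Then $t>k\geq2$ and
$kt^{c}=k\sqrt{n}\leq n$. Starting with a set of representatives, apply
Lemma \ref{L4} repeatedly until $z$ is solved or one element is left. The
number of applications is at most
\[
\frac{\log|\Delta_{U}(z)|}{\log t}+1\leq\frac{4cd\log N}{\log n}+1
\leq\frac{5cd\log N}{\log n}.
\]
Each of them takes at most $2h(n)+2\leq4h(n)$ queries, so we obtain the same
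bound on $h(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(a) By Theorem \ref{T1}, the function $h_{U}^{(2)}$ is bounded. Apply Lemma
\ref{L1}.

(b) Put $g(n)=\max\{k_{S}(n),h(n)\}$. This function is nondecreasing, and
$h\leq g\leq2h$ by Lemma \ref{L1}. For $s\in S$, we have $g(s)=s$ because
$h(s)\leq s$. Define
\[
\psi(n)=\min_{k_{S}(n)\leq m\leq n}\frac{g(m)\log n}{\log m},\qquad
\varphi(n)=\max\{\psi(n),\log n\}.
\]
Conditions (P1) and (P2) hold for $\varphi$. If $n+1\notin S$, then
\[
\psi(n+1)=\min\Bigl\{\psi(n)\frac{\log(n+1)}{\log n},\;g(n+1)\Bigr\},
\]
and $g(n+1)\geq g(n)\geq\psi(n)$. So $\psi$ satisfies (P3). The function
$\log n$ satisfies (P3) as well, and hence so does their maximum. Thus
$\varphi$ is an $S$-profile.

Lemma \ref{L5} gives $\psi(n)\geq h(n)/C$. On the other hand,
$\psi(n)\leq g(n)\leq2h(n)$, and $\log n=O(h(n))$ by Lemma \ref{L2}.
Therefore $h(n)=\Theta(\varphi(n))$.
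\end{proof}

\section{Proof of Theorem \ref{T5}}\label{S6}

We assemble the required systems from simple parts by a standard gluing
operation. Let $W_{j}=(A_{j},F_{j})$, $j\in J$, be binary information
systems with nonconstant attributes. Choose $o_{j}\in A_{j}$, and replace
every attribute that equals $1$ on $o_{j}$ with its negation. This changes
neither the spectrum, nor the dimensions, nor the depths. Take the disjoint
union of the sets $A_{j}$, identify all $o_{j}$ into one element $o$, and
extend each attribute of $F_{j}$ by $0$ outside $A_{j}$. The resulting
system $U=(A,\bigcup_{j}F_{j})$ is the \emph{sum} of the systems $W_{j}$.

\begin{lemma}\label{L6}
The sum $U$ satisfies $S(U)=\bigcup_{j}S(W_{j})$,
$I(U)=\sup_{j}I(W_{j})$, and $L(U)\geq\sup_{j}L(W_{j})$. For $i=4,5$,
\[
\max_{j}h_{W_{j}}^{(i)}(n)\leq h_{U}^{(i)}(n)
\leq1+\max_{j}h_{W_{j}}^{(i)}(n).
\]
\end{lemma}

\begin{proof}
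The attributes of $F_{j}$ do not distinguish the elements outside $A_{j}$
from $o$. So an equation system with attributes from $F_{j}$ is consistent
on $A$ if and only if it is consistent on $A_{j}$. This gives
$S(W_{j})\subseteq S(U)$ and all the lower bounds. Attributes from different
parts are never both equal to $1$, which proves the formula for $I(U)$.

Let $P$ be a circuit of $U$ with at least three equations. Since $o$ does
not satisfy $P$, some equation of $P$ has right-hand side $1$. All such
equations come from one part $F_{j}$, for otherwise two of them would be
inconsistent. The equations from other parts then hold everywhere on
$A_{j}$. Hence the equations of $P$ that come from $F_{j}$ are inconsistent,
and by minimality they form all of $P$. So $P$ is a circuit of $W_{j}$.

To solve a problem $z$ over $U$, first ask $o$. A counterexample has the
form $f(x)=1$ with $f\in F_{j}$ for some $j$, and it shows that the target
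lies in $A_{j}$. Now run an optimal tree for the problem over $W_{j}$ formed
by $F(z)\cap F_{j}$, asking the same attributes and the same elements of
$A_{j}$. All other attributes vanish on $A_{j}$, so they cannot occur in
counterexamples.
\end{proof}

The parts will be given by the usual representation of systems of
independence dimension one by trees. Let $T$ be a rooted tree, possibly
infinite, with at least one edge, in which every node is \emph{solid} or
\emph{hollow}. We require that the root be solid, and that every hollow node
have degree at least three and only solid neighbors. For an edge $e$, let
$f_{e}$ equal $1$ on the nodes that $e$ separates from the root and $0$ on
the other nodes. The system $W(T)$ has the solid nodes as its elements and
the functions $f_{e}$ as its attributes. We identify an equation
$f_{e}(x)=\delta$ with the set of all nodes, solid or hollow, that satisfy
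it. This set is one of the two components of $T-e$, and we call it a
\emph{side} of $e$.

\begin{lemma}\label{L7}
We have $I(W(T))=1$, and $S(W(T))$ consists of $2$ and the degrees of the
hollow nodes of $T$.
\end{lemma}

\begin{proof}
The sets on which two attributes equal $1$ are nested or disjoint. Hence
$I(W(T))=1$.

For a hollow node $v$, let $P_{v}$ consist of the sides that contain $v$ of
the edges incident to $v$. Their intersection is $\{v\}$, so $P_{v}$ is
inconsistent. Each neighbor of $v$ is solid and violates only the equation
of its own edge. Thus $P_{v}$ is a circuit whose size is the degree of $v$.

Conversely, let $P$ be a circuit with at least three equations. Its sides
are pairwise intersecting subtrees. By the Helly property of subtrees, their
intersection is a nonempty subtree. This subtree has no solid nodes, so it
is a single hollow node $v$. For each neighbor $w$ of $v$, some side in $P$
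contains $v$ and not $w$, and it must be a side of the edge $vw$. Therefore
$P_{v}\subseteq P$, and $P=P_{v}$ by minimality.
\end{proof}

For integers $s\geq3$ and $2\leq b\leq s-1$, we define trees $T(s,b,D)$ by
induction on $D$. The tree $T(s,b,0)$ is a single solid node. For $D\geq1$,
the tree $T(s,b,D)$ has a solid root whose only child is hollow. This hollow
node has $s-1$ children. Of these, $b$ are the roots of copies of
$T(s,b,D-1)$, and the others are solid leaves. All hollow nodes have degree
$s$, and the number of edges is $s(1+b+\cdots+b^{D-1})\leq sb^{D}$.

\begin{lemma}\label{L8}
Let $D\geq1$, $W=W(T(s,b,D))$, and $n\geq sb^{D}$. Then
$h_{W}^{(5)}(n)\geq(b-1)D$.
\end{lemma}

\begin{proof}
Put $T=T(s,b,D)$, and consider the problem formed by all attributes of $W$.
We answer the queries in $D$ phases. At the start of a phase, we have a copy
of $T(s,b,D')$ with $D'\geq1$ all of whose nodes satisfy the previous
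answers. Initially, this copy is $T$.

Let $v$ be the hollow child of the root of the copy. We answer each query of
the phase by a side that contains $v$. This is possible for an attribute. It
is also possible for a proper hypothesis, since every solid node is
separated from $v$ by an edge. Each such answer excludes nodes from only one
component of $T-v$.

If $D'>1$, then after $b-1$ queries one of the $b$ copies of $T(s,b,D'-1)$
below $v$ is untouched, and the next phase starts with it. If $D'=1$, then
after $b-2$ queries two solid children of $v$ remain. So $(b-1)D-1$ queries
do not suffice.
\end{proof}

\begin{lemma}\label{L9}
Let $z$ be a problem of dimension $m$ over $W=W(T)$.

(a) If $T$ has no hollow node of degree at most $m$, then
$h_{W}^{(4)}(z)\leq\log(m+1)$.

(b) If $T=T(s,b,D)$, then
$h_{W}^{(4)}(z)\leq s+\dfrac{2b}{\log b}\log(m+1)$.
\end{lemma}

\begin{proof}
Let $B$ consist of the representatives that satisfy the answers received so
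far. Initially, $|B|\leq m+1$ by (\ref{E3}). While $|B|>1$, choose a
centroid of $B$, that is, a node $v$ such that every component of $T-v$
contains at most $|B|/2$ nodes of $B$. A side that does not contain $v$ lies
within one component of $T-v$. We make a step of one of two kinds.

Suppose that some solid node agrees with $v$ on all attributes of $z$. Ask
this node. A counterexample does not contain $v$, so $|B|$ is at least
halved. A confirmation leaves one element, so it also at least halves $|B|$.
Such a solid node exists if $v$ is solid. It also exists if $v$ is hollow
and the attribute of some edge $vw$ does not occur in $z$, since then we can
take $w$. Under the assumption of (a), every step is of this kind, and (a)
follows.

Otherwise, in the setting of (b), the node $v$ is hollow and the attributes
of all $s$ edges at $v$ occur in $z$. Order the components
$K_{1},\ldots,K_{s}$ of $T-v$ so that $|B\cap K_{j}|$ does not increase, and
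let $w_{j}\in K_{j}$ be the neighbor of $v$. Ask $w_{1},w_{2},\ldots$ for as
long as the answer to $w_{j}$ is the side of $vw_{j}$ that contains $v$.
This answer excludes $K_{j}$, so a different answer appears at some
$j\leq s$. If it is a confirmation, we are done. Any other counterexample
does not contain $v$, because $v$ and $w_{j}$ are separated only by the edge
$vw_{j}$. It therefore confines the target to one component $K_{l}$, where
$l\geq j$. The step takes $j$ queries and leaves at most $|B|/\max\{2,j\}$
elements.

At most $b+1$ components of $T-v$ have more than one node. So a step with
$j>b+1$ leaves only one element and is the last step. The last step costs at
most $s$ queries. Every other step, of either kind, takes $j\leq b+1$
queries and decreases $\log|B|$ by at least $\log\max\{2,j\}$. On the
interval $[2,b+1]$, the function $y/\log y$ attains its maximum at an
endpoint. Hence $j/\log\max\{2,j\}\leq2b/\log b$, and (b) follows.
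\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
In all sums below, the chosen element of $W(T)$ is the root. For
$s\in S\setminus\{2\}$, let $X_{s}=W(T(s,2,1))$. Its tree is a star with a
hollow center and $s$ solid nodes. If $n\geq s$, we can ask these nodes one
by one. If $n<s$, we ask a node whose edge does not occur in the problem,
and any counterexample identifies the target. Thus
\begin{equation}\label{E5}
h_{X_{s}}^{(4)}(n)\leq k_{S}(n).
\end{equation}

(a) Let $T$ consist of a solid root with infinitely many solid leaves. Any
problem over $W(T)$ is solved by asking the root. Let $U$ be the sum of
$W(T)$ and all $X_{s}$. It is infinite, and Lemmas \ref{L6} and \ref{L7}
give $S(U)=S$ and $I(U)=1$. At most two attributes equal $1$ on any element,
so $L(U)\leq2$ and $U\in\mathcal{C}$. By (\ref{E5}) and Lemmas \ref{L1} and
\ref{L6},
\[
k_{S}(n)/2\leq h_{U}^{(5)}(n)\leq h_{U}^{(4)}(n)\leq k_{S}(n)+1.
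\]

(b) We first note that
\begin{equation}\label{E6}
\varphi(m)\leq2\varphi(n)\qquad\text{for }2\leq m\leq n.
\end{equation}
If $m\geq k_{S}(n)$, this follows from (P3). If $m<k_{S}(n)$, then
(\ref{E4}) gives $\varphi(m)\leq2m\leq2k_{S}(n)\leq2\varphi(n)$.

Call $N$ \emph{remote} if $s=k_{S}(N)\geq3$ and $N\geq s^{4}$. For a remote
$N$, put $\rho=\varphi(N)/\log N$. By (\ref{E4}), $1\leq\rho\leq s/\log s$.
Let $b$ be the largest integer in $[2,s-1]$ with $b/\log b\leq2\rho$. It
exists because $2/\log2\leq2\rho$. We have $(b+1)/\log(b+1)\geq\rho$, either
because $b+1=s$ or by the maximality of $b$. Consequently,
\begin{equation}\label{E7}
\frac{\rho}{2}\leq\frac{b}{\log b}\leq2\rho.
\end{equation}
Put $D=\lfloor\log(N/s)/\log b\rfloor$ and $Y_{N}=W(T(s,b,D))$. Then
$sb^{D}\leq N$. Since $N\geq s^{4}\geq b^{4}$,
\begin{equation}\label{E8}
D\geq\frac{3\log N}{4\log b}-1\geq\frac{\log N}{2\log b}.
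\end{equation}

Let $Z$ be the system of an infinite path of solid nodes that starts at the
root. Binary search on this path shows that $L(Z)=\infty$. Let $U$ be the
sum of $Z$, all $X_{s}$, and all $Y_{N}$ with remote $N$. By Lemmas \ref{L6}
and \ref{L7}, $S(U)=S$, $I(U)=1$, and
$U\in\mathcal{D}\setminus\mathcal{C}$.

\emph{Lower bound.} If $N$ is remote, then Lemmas \ref{L6} and \ref{L8},
together with (\ref{E7}) and (\ref{E8}), give
\[
h_{U}^{(5)}(N)\geq(b-1)D\geq\frac{b\log N}{4\log b}\geq\frac{\varphi(N)}{8}.
\]
If $N$ is not remote, then $\varphi(N)\leq\max\{2\log N,4k_{S}(N)\}$ by
(\ref{E4}), and Lemmas \ref{L1} and \ref{L2} apply. Hence
$h_{U}^{(5)}(n)=\Omega(\varphi(n))$.

\emph{Upper bound.} Fix $n$. We bound $h^{(4)}(n)$ for each part. For
$X_{s}$, it is at most $\varphi(n)$ by (\ref{E4}) and (\ref{E5}). For $Z$,
and for $Y_{N}$ with $k_{S}(N)>n$, Lemma \ref{L9}(a) gives the bound
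$\log(n+1)\leq2\varphi(n)$.

It remains to consider $Y_{N}$ with $s=k_{S}(N)\leq n$. Put $m=\min\{n,N\}$.
Since $Y_{N}$ has at most $N$ attributes, only problems of dimension at most
$m$ matter. Since $s\leq m\leq N$, condition (P3) gives
$\rho\log m\leq\varphi(m)$. Also, $s\leq k_{S}(n)\leq\varphi(n)$. By Lemma
\ref{L9}(b), (\ref{E7}), and (\ref{E6}),
\[
h_{Y_{N}}^{(4)}(n)\leq s+4\rho\log(m+1)\leq s+8\varphi(m)\leq17\varphi(n).
\]
Lemma \ref{L6} now gives
$h_{U}^{(5)}(n)\leq h_{U}^{(4)}(n)\leq17\varphi(n)+1$.
\end{proof}

\section{Proofs of Theorem \ref{T6} and Corollary \ref{C1}}\label{S7}

For $s\geq2$, we define a system $R_{s}$ with the elements $(i,j)$, where
$1\leq i\leq s$ and $j\geq1$. The elements with first coordinate $i$ form
\emph{row} $i$. For each $(i,j)$, there are two attributes. The attribute
$p_{i,j}$ equals $1$ exactly on the elements $(i,j')$ with $j'\leq j$, and
$q_{i,j}$ equals $1$ exactly on the elements $(i,j')$ with $j'>j$.

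Without attribute queries, a decision tree can be forced to perform a binary
search in every row. A similar adversary is used for the indicated
domination game on powers of paths by Bre\v{s}ar et al.\ \cite{Bresar23}.

\begin{lemma}\label{L10}
(a) We have $I(R_{s})\leq2$ and $S(R_{s})\subseteq\{2,3,2s\}$.

(b) The value $h_{R_{s}}^{(5)}(n)$ is at most $1+\lceil\log(n+1)\rceil$ for
$n<s$, and at most $2s+\lceil\log(n+1)\rceil$ for $n\geq s$.

(c) If $t\geq1$ is an integer and $n\geq s2^{t+1}$, then
$h_{R_{s}}^{(4)}(n)\geq st$.
\end{lemma}

\begin{proof}
(a) Among any three attributes, there are two that equal $1$ on disjoint or
nested sets. So $I(R_{s})\leq2$.

Let $P$ be a circuit. Suppose that one of its equations has right-hand side
$1$. This equation confines the solutions to one row. Each equation of $P$
cuts out an interval of this row, possibly empty or unbounded. These
intervals have no common point, so one or two of them already have none.
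Hence $|P|\leq3$. If all right-hand sides are $0$, then the sets on which
the attributes of $P$ equal $1$ form a minimal finite cover of all elements.
Such a cover has exactly one attribute $p_{i,j}$ and one attribute
$q_{i,j'}$ in each row, so $|P|=2s$.

(b) Let $\dim z\leq n$. If $n<s$, some row has no attribute in $z$. Ask an
element of this row. A counterexample has right-hand side $1$, so it reveals
the row of the target. If $n\geq s$, then for each row $i$ ask the attribute
$p_{i,j}\in F(z)$ with the largest $j$ and the attribute $q_{i,j}\in F(z)$
with the smallest $j$, whenever they exist. If all answers are $0$, then
$z(a^{*})$ is the zero tuple. Otherwise, we know the row of the target. The
attributes of $z$ divide this row into at most $n+1$ intervals, and binary
search with attributes finds the right one.

(c) Let $z$ consist of all $p_{i,j}$ and $q_{i,j}$ with $j<2^{t}$, so that
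$\dim z\leq n$. For each row $i$, we keep an interval $J_{i}$ of second
coordinates of elements that satisfy all answers. Initially,
$J_{i}=\{1,\ldots,2^{t}\}$.

Suppose that the element $(i,j)$ is asked. If $|J_{i}|\geq2$, let $m$ be the
last point of the left half of $J_{i}$. For $j\leq m$, answer
$p_{i,m}(x)=0$ and keep the right half. For $j>m$, answer $q_{i,m}(x)=0$ and
keep the left half. If $|J_{i}|\leq1$, answer $p_{i,1}(x)=0$ or
$q_{i,1}(x)=0$, whichever is a counterexample, and put $J_{i}=\emptyset$.
None of these answers excludes an element of another row.

After fewer than $st$ queries, some row $i$ has been asked about fewer than
$t$ times. Then $|J_{i}|\geq2$, and the problem is not yet solved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
(a) The lower bounds follow from $h_{U}^{(4)}\geq h_{U}^{(5)}$ and Lemmas
\ref{L1} and \ref{L2}. The upper bounds follow from (\ref{E3}) and Theorem
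\ref{T3} with $k=k_{U}(n)$.

(b) Let $U$ be the sum of the system from Theorem \ref{T5}(b) and of all
$R_{s}$ with $s\in S$. By Lemmas \ref{L6} and \ref{L10}(a), we have
$I(U)\leq2$, $U\notin\mathcal{C}$, and
\[
S\subseteq S(U)\subseteq S\cup\{3\}\cup\{2s:s\in S\}.
\]
Hence $k_{S}\leq k_{U}\leq2k_{S}$. By Lemma \ref{L10}(b),
$h_{R_{s}}^{(5)}(n)\leq2k_{S}(n)+\lceil\log(n+1)\rceil$ for every $s\in S$.
So (\ref{E4}) and Lemma \ref{L6} give $h_{U}^{(5)}(n)=\Theta(\varphi(n))$.

Fix $n$, and put $s=k_{S}(n)$. If $n<4s$, then $\log(2n/s)<3$, and
$h_{U}^{(4)}(n)\geq s/2$ by Lemma \ref{L1}. If $n\geq4s$, put
$t=\lfloor\log(n/(2s))\rfloor\geq1$. Then $\log(2n/s)<t+3\leq4t$, and
$h_{U}^{(4)}(n)\geq st$ by Lemmas \ref{L6} and \ref{L10}(c). In both cases,
$h_{U}^{(4)}(n)\geq\frac{1}{6}s\log(2n/s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
(a) The condition on $S(U)$ means that $n/k_{U}(n)$ is bounded. It is
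sufficient by Lemma \ref{L1}. Conversely, Theorem \ref{T4} and (\ref{E4})
give $h_{U}^{(5)}(n)=O(k_{U}(n)\log(2n/k_{U}(n)))$. So if
$h_{U}^{(5)}(n)=\Omega(n)$, then $y=n/k_{U}(n)$ satisfies $y=O(\log2y)$ and
is bounded.

(b) Put $s_{1}=2$ and $s_{j+1}=2^{s_{j}}$. Consider the infinite spectra
$S\subseteq\{s_{1},s_{2},\ldots\}$. By Theorem \ref{T5}, the order
$k_{S}(n)$ occurs in $\mathcal{C}\setminus\mathcal{I}$, and the order
$\max\{k_{S}(n),\log n\}$ occurs in
$\mathcal{D}\setminus(\mathcal{C}\cup\mathcal{I})$. At $n=s_{j+1}$, both
functions equal $n$ if $n\in S$ and are at most $\log n$ otherwise. Thus
spectra with infinite symmetric difference give different orders. There are
continuum many spectra of this kind, and each of them differs finitely from
only countably many others.

(c) The upper bound follows from Theorems \ref{T2}(d) and \ref{T6}(a)
together with Lemmas \ref{L1} and \ref{L2}. For the example, apply Theorem
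\ref{T6}(b) to $S=\{s_{1},s_{2},\ldots\}$ and
$\varphi(n)=\max\{k_{S}(n),\log n\}$. At $n=s_{j+1}-1$, we have
$\varphi(n)=k_{S}(n)=s_{j}=\log(n+1)$ and
$\log(2n/s_{j})\geq s_{j}-\log s_{j}\geq s_{j}/2$. So at these points
$h_{U}^{(5)}(n)$ has order $s_{j}$ and $h_{U}^{(4)}(n)$ has order
$s_{j}^{2}$.
\end{proof}

\section{Conclusions}\label{S8}

We have determined, up to constant factors and for every $n$, all functions
that arise as the worst-case depth of decision trees with attributes and
proper hypotheses over infinite binary information systems. They are the
step functions $k_{S}$, which include the function $n$, and the
$S$-profiles. Each of them is realized by a system of independence dimension
one.

For trees that use only proper hypotheses, we have shown that all these
orders occur as well, and that the largest possible gap between the two
functions is quadratic. We have not obtained a complete list of the orders
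of growth of $h_{U}^{(4)}$. It would also be interesting to know whether the
constant in (\ref{E2}), which our proof makes exponential in $I(U)$, can be
taken polynomial.

\end{document}
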